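\documentclass[12pt,a4paper]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Affective interdependence, ranked equilibria and welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \textit{purely affective interaction}, each of finitely many individuals cares about her own action and the utility levels of the others. A \textit{sub-interaction} is the interaction within a group when the utilities of outsiders are held fixed. If maximized utilities exist, are continuous and satisfy a growth condition (boundedness suffices), we show that three properties are equivalent: all equilibria of all sub-interactions are Pareto optimal; no sub-interaction has two strictly Pareto ranked equilibria; and at no equilibrium of a sub-interaction do arbitrarily small joint rises or joint falls in utility sustain themselves. Without the growth condition, the last property still implies optimality, and it is necessary if optimality is to survive outside options and free disposal. The same argument, applied to each profile of actions, extends the optimality theorems of Heifetz, Minelli and Polemarchakis and of Ray and Vohra.
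\end{abstract}

\section{Introduction}

In a \textit{purely affective interaction}, what others do matters to an individual only through the utility that they obtain. She may feel sympathy or spite, and her feelings may vary with her action. We look for conditions for the optimality of equilibria that are necessary as well as sufficient.

\citet{rv} proved that Nash equilibria are Pareto optimal if, at every profile of actions, the system of interdependent utilities is continuous, satisfies a bound and has a unique solution. They require the same of every \textit{sub-interaction}, in which the utilities of some individuals are held fixed. \citet*{hmp} dispensed with the bound and with the existence of an induced game. Their Theorem 1 gives the optimality of parametric equilibria when utilities are smooth and the identity minus the Jacobian of mutual affection is a P-matrix at all profiles of actions and utility levels, consistent or not\footnote{References are to the 2023 text. According to its abstract, a revision of January 2026 derives optimality from an assumption called non-reinforcing mutual affection; we have not consulted the body of that revision. \citet{heifetz} studies sequential moves.}. Neither theorem contains the other. Both sets of assumptions rule out multiple solutions of the utility system.

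We show that optimality requires neither smoothness nor uniqueness. With continuous affection and arbitrary action sets, it suffices that small changes in the utilities of a group, \emph{all in the same direction}, do not sustain themselves at \emph{consistent} profiles of sub-interactions (Theorem 1). This contains the theorem of Heifetz, Minelli and Polemarchakis. If maximized utilities exist and are continuous, the test need only be applied to them, at \emph{equilibria} of sub-interactions. Under a growth condition, it is then necessary and sufficient for optimality in all sub-interactions, and it is equivalent to the absence of strictly Pareto ranked equilibria in all of them (Theorem 2). Within this class, therefore, every inefficiency comes with a coordination failure in some group, and every sufficient condition that is inherited by sub-interactions implies ours. The theorem of Ray and Vohra follows as well, in a coalitional form (Theorem 3).

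The proofs build on several earlier ideas. The reduction to smaller groups appears in \citet{rv} and in Theorem 3 of \citet{gn}, which also passes to a minimal solution of a system of inequalities. Obtaining a third fixed point from two of index one is the method of \citet{amann}, and \citet{ko} applied his theorem to the truncation used in Lemma 1 below. Their maps are monotone, while ours are not. \citet{km} and \citet*{soa} used indices to derive uniqueness from conditions imposed only at solutions.

\section{Affective interaction and its sub-interactions}

The set of individuals is $N=\{1,\dots,n\}$. Individual $i$ chooses $x_i$ from a non-empty set $X_i$, and her utility is $V_i(x_i,u_{-i})$, where $u\in\R^n$ is a profile of utility levels\footnote{We write $u\le v$ if $u_i\le v_i$ for all $i$; $u<v$ if, in addition, $u\ne v$; and $u\ll v$ if $u_i<v_i$ for all $i$. The set $[u,v]$ is the order interval, $\vee$ and $\wedge$ are the coordinatewise maximum and minimum, and $u^+=u\vee0$.}. For $x\in X=\prod_iX_i$, let
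\[
V_x(u)=\big(V_i(x_i,u_{-i})\big)_{i\in N}.
\]

As in \citet{hmp}, $(x,u)$ is \textit{consistent} if $V_x(u)=u$. A consistent $(x^*,u^*)$ is a \textit{parametric equilibrium}, or simply an equilibrium, if $V_x(u^*)\le u^*$ for all $x$. It is \textit{Pareto optimal} if there is no consistent $(\tilde x,\tilde u)$ with $\tilde u>u^*$.

A \textit{group} is a non-empty set $S\subseteq N$. A \textit{sub-interaction} consists of a group $S$ and fixed utility levels $u_{-S}$, and the definitions above apply to it. The case $S=N$ is included. We keep the fixed levels as coordinates of $u$, and we write
\[
u\prec_S v\qquad\text{if}\qquad u_S\ll v_S\quad\text{and}\quad u_{-S}=v_{-S}.
\]

\bigskip

Let $T:\R^n\to\R^n$ be continuous. A \textit{rest point for $S$} is a point $u$ with $T_S(u)=u_S$. Two rest points for $S$, $u$ and $v$, are \textit{ranked} if $u\prec_Sv$. A \textit{reversal on $S$} is a pair $(a,b)$ with
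\begin{equation}\label{rev}
a\prec_Sb,\qquad T_S(a)\le a_S,\qquad T_S(b)\ge b_S.
\end{equation}
Its length is $\|b-a\|$. A rest point for $S$ is \textit{explosive} if it is an endpoint of arbitrarily short reversals on $S$. The map $T$ is \textit{non-explosive} if no group has an explosive rest point.

\begin{assumption}
For every $x\in X$, the map $V_x$ is continuous.
\end{assumption}

\begin{assumption}
For every $x\in X$, the map $V_x$ is non-explosive.
\end{assumption}

Suppose that the utilities of a group are consistent, and that all of them come to be slightly overestimated. Assumption 2 asks that the resulting utility of some member fall short of the estimate. Likewise, if all are slightly underestimated, the utility of some member must exceed the estimate. No requirement is placed on large errors, on errors of mixed signs, or on inconsistent starting points.

We also need a growth condition, though not for optimality itself. The map $T$ has \textit{no runaway} if no point is an endpoint of arbitrarily long reversals. This holds if $T$ is bounded and, more generally, under the bound of \citet{rv},
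\begin{equation}\label{bound}
\|T(u)\|_\infty<\|u\|_\infty\quad\text{whenever $\|u\|_\infty$ is large enough}.
\end{equation}
Indeed, if $a$ is fixed and $(a,b)$ is a long reversal on $S$, then $\|b\|_\infty=b_i\le T_i(b)$ for some $i\in S$, contrary to (\ref{bound}). The case of a fixed $b$ is symmetric.

\bigskip

We use the Brouwer degree, $\deg(G,A)$, of a continuous map $G:\R^m\to\R^m$ on a bounded open set $A$ whose boundary contains no zero of $G$ \citep[Chapter 1]{deimling}. It depends only on the values of $G$ on the closure of $A$, and it equals $1$ if $G(v)=v-a$ with $a\in A$. It is invariant under homotopies with no zeros on the boundary. If the zeros in $A$ lie in finitely many disjoint open subsets of $A$, it is the sum of the degrees on these subsets.

\begin{lemma}
Let $T:\R^m\to\R^m$ be continuous, and let $a\ll b$ satisfy $T(a)\le a$ and $T(b)\ge b$. Define
\begin{align*}
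K^+(a)&=\{v>a:\ T_i(v)\ge v_i\text{ whenever }v_i>a_i\},\\
K^-(b)&=\{v<b:\ T_i(v)\le v_i\text{ whenever }v_i<b_i\}.
\end{align*}
Suppose that $K^+(a)$ satisfies one of the conditions
\begin{itemize}
\item[(i)] its closure does not contain $a$;
\item[(ii)] it is bounded, and it contains no $v$ such that $T_i(v)=v_i$ whenever $v_i\ne a_i$.
\end{itemize}
Suppose that $K^-(b)$ also satisfies one of them, with $b$ in place of $a$. Then $K^+(a)\cap K^-(b)\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $A$ be an open ball centered at $a$. In case (i), take it so small that its closure misses $K^+(a)$. In case (ii), take it so large that it contains $K^+(a)$. For $t\in[0,1]$, let
\[
H_t(v)=v-a-t\,(T(v)-a)^+ .
\]
A zero $v$ of $H_t$ satisfies $v\ge a$. If $v_i>a_i$, then $t>0$ and
\[
T_i(v)-a_i=(v_i-a_i)/t\ge v_i-a_i,
\]
with equality when $t=1$. Every zero other than $a$ thus belongs to $K^+(a)$, and none lies on the boundary of $A$. Hence $\deg(H_1,A)=\deg(H_0,A)=1$. In either case, $a$ is the only zero in $A$ of $H_1(v)=v-(a\vee T(v))$. This map therefore has degree $1$ on every small ball around $a$. In the same way, the homotopy $v-b+t(b-T(v))^+$ shows that $v-(b\wedge T(v))$ has degree $1$ on every small ball around $b$.

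Now let
\[
\Phi(v)=a\vee(b\wedge T(v)),\qquad G(v)=v-\Phi(v).
\]
Since $\Phi$ takes values in $[a,b]$, the homotopy $v-t\Phi(v)-(1-t)a$ shows that $G$ has degree $1$ on an open ball that contains $[a,b]$. Near $a$ we have $T(v)\ll b$, and so $G(v)=v-(a\vee T(v))$. Near $b$ we have $T(v)\gg a$, and so $G(v)=v-(b\wedge T(v))$. The zeros $a$ and $b$ together contribute $2$ to the degree. Consequently, $G$ has a third zero $c$, and $a<c<b$. Since $c=\Phi(c)$, the inequality $c_i>a_i$ implies $T_i(c)\ge c_i$, and $c_i<b_i$ implies $T_i(c)\le c_i$.
\end{proof}

\begin{lemma}
Let $T:\R^n\to\R^n$ be continuous, and let $(p,q)$ be a reversal on some group.
\begin{itemize}
\item[(a)] Some group has an explosive rest point in $[p,q]$.
\item[(b)] If $T$ has no runaway, some group has two ranked rest points.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Among the reversals with both endpoints in $[p,q]$, choose one, $(a,b)$, whose group $S$ has the fewest members. Fix the coordinates outside $S$ at $a_{-S}$, and regard $T$ as a map of $\R^S$.

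If $v\in K^+(a)\cap[a,b]$, then $(a,v)$ is a reversal on $\{i:v_i>a_i\}$, and this group must be all of $S$. The same reasoning applies to $K^-(b)$. Thus, for $v\in[a,b]$,
\begin{equation}\label{min}
\begin{aligned}
v\in K^+(a)&\implies v\gg a\ \text{ and }\ T(v)\ge v,\\
v\in K^-(b)&\implies v\ll b\ \text{ and }\ T(v)\le v.
\end{aligned}
\end{equation}

Assume that $[p,q]$ contains no explosive rest point. If points $v^k\in K^+(a)$ converged to $a$, they would eventually lie in $[a,b]$. By (\ref{min}), the pairs $(a,v^k)$ would be reversals on $S$, and in the limit $T(a)\ge a$. Then $T(a)=a$, and $a$ would be an explosive rest point. Hence $K^+(a)$ satisfies (i) of Lemma 1.

The set
\[
K^+(a)\cup\{a\}=\{v:\ a\le v\le a\vee T(v)\}
\]
is closed. It follows that $K^+(a)\cap[a,b]$ is compact, and it contains $b$. Let $b'$ minimize the sum of coordinates on this set. By (\ref{min}), $(a,b')$ is again a reversal on $S$ in $[p,q]$, so (\ref{min}) holds for it too. The argument just given, with inequalities reversed, shows that $K^-(b')$ satisfies (i). Lemma 1 yields $c\in K^+(a)$ with $c<b'$, which contradicts the choice of $b'$.

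\medskip

(b) Now choose $(a,b)$ with the smallest group $S$ among \emph{all} reversals, and again regard $T$ as a map of $\R^S$. Then (\ref{min}) holds for all $v\in\R^S$, both for $(a,b)$ and for any other reversal of this map. The sets $K^+$ and $K^-$ of any such reversal are bounded, since there is no runaway.

We first show that $T$ has a fixed point $d\gg a$. Assume not. By (\ref{min}), $K^+(a)$ satisfies (ii). Moreover, $T(b)\ne b$, so $T_i(b)>b_i$ for some $i$. By (\ref{min}) and continuity, $K^-(b)$ satisfies (i). Lemma 1 yields a point of $K^+(a)\cap K^-(b)$. By (\ref{min}), it is a fixed point that exceeds $a$ in every coordinate, a contradiction.

The pair $(a,d)$ is a reversal on $S$. Assume that $T$ has no fixed point $c\ll d$. Then $K^-(d)$ satisfies (ii). Moreover, $T(a)\ne a$, so $K^+(a)$ satisfies (i). Lemma 1 and (\ref{min}) yield a fixed point $c\ll d$, again a contradiction. There are, therefore, two ranked rest points for $S$.
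\end{proof}

In particular, a continuous map is non-explosive if and only if it has no reversal of any length.

\begin{theorem}
Under Assumptions 1 and 2, every equilibrium of every sub-interaction, and in particular of $V$ itself, is Pareto optimal.

More precisely, under Assumption 1 alone, suppose that a consistent $(\tilde x,\tilde u)$ Pareto improves on an equilibrium $(x^*,u^*)$. Then $V_{\tilde x}$ has an explosive rest point in $[u^*,\tilde u]$ for some group. If $V_{\tilde x}$ has no runaway, it also has two ranked rest points for some group.
\end{theorem}

\begin{proof}
In a proper sub-interaction, complete $\tilde x$ with arbitrary actions of the outsiders. Let $S=\{i:\tilde u_i>u_i^*\}$. For $i\in S$,
\[
V_i(\tilde x_i,u^*_{-i})\le u_i^*,\qquad V_i(\tilde x_i,\tilde u_{-i})=\tilde u_i .
\]
Thus $(u^*,\tilde u)$ is a reversal of $V_{\tilde x}$ on $S$, and Lemma 2 applies.
\end{proof}

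\subsection*{Necessary and sufficient conditions}

Assumption 2 still restricts affection at actions that nobody would choose. To obtain a necessary condition, we pass to maximized utilities.

\begin{assumption}
For every $i$, the maximum
\[
W_i(u)=\max_{x_i\in X_i}V_i(x_i,u_{-i})
\]
is attained at every $u$, and $W_i$ is continuous.
\end{assumption}

This holds, for instance, if $X_i$ is compact and $V_i$ is continuous. The rest points of $W=(W_i)_{i\in N}$ for $S$ are exactly the equilibrium utilities of the sub-interactions with group $S$.

For $r\in\R^n$, let $V^r$ be the interaction with \textit{free disposal and outside options} $r$. In it, individual $i$ either chooses $x_i\in X_i$ and $t_i\ge0$ and obtains $V_i(x_i,u_{-i})-t_i$, or opts out and obtains $r_i$.

\begin{theorem}
Under Assumption 3, consider the following statements.
\begin{itemize}
\item[(a)] $W$ is non-explosive.
\item[(b)] For every $r$, all equilibria of all sub-interactions of $V^r$ are Pareto optimal.
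\item[(c)] All equilibria of all sub-interactions of $V$ are Pareto optimal.
\item[(d)] No sub-interaction of $V$ has two equilibria, one of which gives each of its members strictly more utility than the other.
\end{itemize}
Then $(a)\Leftrightarrow(b)\Rightarrow(c)\Rightarrow(d)$. If $W$ has no runaway, all four are equivalent.
\end{theorem}

\begin{proof}
Assume (a). By Lemma 2(a), $W$ has no reversal. Let $u$ be the utilities at an equilibrium of a sub-interaction of $V^r$, so that $u_i=\max\{W_i(u),r_i\}$ for every member $i$. Suppose that $v>u$ are the utilities at a consistent profile of this sub-interaction. A member with $v_i>u_i\ge r_i$ has not opted out, and hence $v_i\le W_i(v)$. Then $(u,v)$ is a reversal of $W$ on $\{i:v_i>u_i\}$, a contradiction. This proves (b). The same argument, with $u_i=W_i(u)$, proves (c).

If (a) fails, $W$ has a reversal $(a,b)$ on some group $S$. Take $r=a$, and consider the sub-interaction of $V^r$ with group $S$ and fixed levels $a_{-S}$. Since $W_S(a)\le a_S$, it is an equilibrium for all members to opt out. If, instead, each member takes an action that is optimal at $b$ and disposes of $t_i=W_i(b)-b_i\ge0$, the utilities $b$ are consistent. Hence (b) fails.

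Evidently, (c) implies (d). Finally, if (a) fails and $W$ has no runaway, Lemma 2(b) gives two ranked rest points of $W$, and (d) fails.
\end{proof}

Statement (a) itself excludes runaway. Under Assumption 3 alone, it is therefore equivalent to (d) together with the absence of runaway. It is also implied by Assumptions 1 and 2, because a reversal $(a,b)$ of $W$ is a reversal of $V_x$ for any $x$ that is optimal at $b$.

Necessity in Theorem 2 concerns the family of all sub-interactions. If utilities are subject to unknown additive terms $c\in\R^n$, there is a necessary and sufficient condition for optimality in the full interaction alone.

\begin{corollary}
Under Assumption 3, all equilibria of the full interaction $(V+c)^r$ are Pareto optimal for all $c,r\in\R^n$ if and only if $W+c$ is non-explosive for all $c\in\R^n$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem 2 applied to $V+c$. Conversely, let $(a,b)$ be a reversal of $W+c$ on $S$. Lower $c_j$, for $j\notin S$, until $W(a)+c\le a$, and take $r=a$. It is an equilibrium for everybody to opt out. The utilities $b$ are consistent if those outside $S$ opt out and those in $S$ act as in the proof of Theorem 2.
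\end{proof}

\subsection*{The case of smooth affection}

Suppose that each $V_x$ is differentiable, and let $J^S_x(u)$ be the submatrix of its Jacobian with rows and columns in $S$. Consider the condition
\begin{equation}\label{semi}
\text{there is no }y\in\R^S\text{ with }y>0\text{ and }J_x^S(u)\,y\ge y.
\end{equation}
By Ville's theorem of the alternative, it holds if and only if there are weights $\lambda\in\R^S_+$ with $\lambda(I-J_x^S(u))\gg0$\footnote{Condition (\ref{semi}) for all $S$ says that $I-J_x^N(u)$ is strictly semimonotone; see \citet*{cps}. If it is imposed at every $u$, optimality can essentially be obtained from the argument of \citet{gn}. Proposition 1 imposes it only at rest points.}.

\begin{proposition}
Suppose that each $V_x$ is differentiable.
\begin{itemize}
\item[(i)] If (\ref{semi}) holds at every consistent profile of every sub-interaction, with $S$ its group, then Assumption 2 holds.
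\item[(ii)] Let each $X_i$ be a compact metric space, and let $V_i$ and its gradient in $u$ be jointly continuous. If (\ref{semi}) holds at every equilibrium of every sub-interaction, then $W$ is non-explosive.
\item[(iii)] Under Assumption 3, if $W$ is non-explosive, then (\ref{semi}) holds at every equilibrium of a sub-interaction at which no principal minor of $I-J_x^S(u)$ vanishes.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $u$ be an explosive rest point of $V_x$ for $S$. Let $(a^k,b^k)$ be reversals on $S$, with $u$ as an endpoint, whose lengths tend to zero. By (\ref{rev}),
\begin{equation}\label{diff}
(b^k-a^k)_S\le\big(V_x(b^k)-V_x(a^k)\big)_S .
\end{equation}
Along a subsequence, $(b^k-a^k)_S/\|b^k-a^k\|$ converges to some $y>0$. Differentiability at $u$ gives $y\le J_x^S(u)y$, contrary to (\ref{semi}).

(ii) Take such reversals at an explosive rest point $u$ of $W$, and let $x^k$ be optimal at $b^k$. Then (\ref{diff}) holds with $x^k$ in place of $x$. Along a subsequence, $x^k$ converges to some $x$. By continuity, $x$ is optimal at $u$, so $(x_S,u)$ is an equilibrium of the sub-interaction. The mean value theorem and the continuity of the gradients again give $y\le J_x^S(u)y$ for some $y>0$.

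(iii) Suppose that $y$ violates (\ref{semi}) at such an equilibrium. Let $R$ be the support of $y$, and let $M=I-J_x^R(u)$. Then $y_R\gg0$ and $My_R\le0$. For small $\varepsilon>0$, the vector $z=y_R-\varepsilon M^{-1}\mathbf 1$ satisfies $z\gg0$ and $Mz\ll0$. Extend $z$ by zeros. For all small $t>0$, the point $v=u+tz$ satisfies $W_R(v)\ge(V_x(v))_R\gg v_R$. Thus $u$ is an explosive rest point of $W$ for $R$.
\end{proof}

If $M$ is a P-matrix, that is, if its principal minors are positive, then for every $y\neq0$ there is an $i$ with $y_i(My)_i>0$ \citep[Theorem 2]{gn}. Hence, if $I-J_x^N(u)$ is a P-matrix, (\ref{semi}) holds for every $S$. Theorem 1 of \citet{hmp} is thus a special case of Theorem 1 above. Condition (\ref{semi}) also holds whenever the matrix of the positive parts of the entries of $J_x^S(u)$ has spectral radius less than one, however large the negative entries are. With moderate sympathy, spite can have any intensity.

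\subsection*{Induced games and coalitions}

If every $V_x$ has a unique fixed point $U(x)$, then $U$ is the \textit{induced game}. A deviation by a coalition may hurt outsiders, so we must now consider changes of mixed signs. Lemma 2 applies after a reflection of the coordinates.

\begin{theorem}
Under Assumption 1, suppose that each $V_x$ satisfies one of the following conditions.
\begin{itemize}
\item[(i)] It satisfies (\ref{bound}), and it has at most one rest point for $S$ for each $S$ and $u_{-S}$.
\item[(ii)] It is differentiable, and $\det(I-J_x^S(u))>0$ for each $S$ and each rest point $u$ for $S$.
\end{itemize}
If $(x^*,u^*)$ is an equilibrium and $(x,u)$ is consistent with $u\ne u^*$, then $u_i<u_i^*$ for some $i$ with $x_i\ne x_i^*$. If every $V_x$ has a fixed point, then the induced game exists, and its Nash equilibria are exactly the action profiles of parametric equilibria.
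\end{theorem}

\begin{proof}
Let $T=V_x$, let $T(q)=q$, and let $p\ne q$. We claim that\footnote{This is the defining inequality of a P-function in the sense of \citet{mr}, with one of the two points at a solution.}
\begin{equation}\label{sign}
(q_i-p_i)\,(T_i(p)-p_i)>0\quad\text{for some }i.
\end{equation}
Assume not, and let $D$ be a diagonal matrix with diagonal entries $\pm1$ such that $D(q-p)\ge0$. Then $(Dp,Dq)$ is a reversal of $T'(v)=DT(Dv)$ on $\{i:p_i\ne q_i\}$.

In case (i), $T'$ satisfies (\ref{bound}). By Lemma 2(b), it has two ranked rest points, whose images under $D$ contradict uniqueness. In case (ii), a rest point $u$ of $T$ for $S$ is a rest point for every subgroup of $S$, so $I-J_x^S(u)$ is a P-matrix. Conjugation by $D$ preserves principal minors. By the proof of Proposition 1(i), $T'$ is non-explosive, which contradicts Lemma 2(a). This proves (\ref{sign}).

Take $p=u^*$ and $q=u$. We have $T_i(p)\le p_i$ for all $i$, with equality if $x_i=x_i^*$. The individual in (\ref{sign}) therefore has $x_i\ne x_i^*$ and $u_i<u_i^*$.

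By (\ref{sign}), each $V_x$ has at most one fixed point. If fixed points exist, $U$ is well defined, and the previous paragraph shows that parametric equilibria are Nash equilibria. Conversely, let $p=U(x^*)$, and suppose that $V_j(x_j,p_{-j})>p_j$ for some $j$ and $x_j$. Let $x=(x_j,x_{-j}^*)$ and $q=U(x)$. Then $q\ne p$, and $T_i(p)=p_i$ for $i\ne j$. By (\ref{sign}), $q_j>p_j$, so $x^*$ is not a Nash equilibrium.
\end{proof}

The games of \citet{rv} satisfy (i), and their theorem follows.

\section{Examples}

The first example lies outside both earlier theorems. The other two show the role of each part of the conditions. Throughout, $\kappa(t)=\min\{1,\max\{0,t\}\}$.

\begin{example}[Affection around a ring]
Suppose that the utility of $i$ depends only on $x_i$ and $u_{i+1}$, with indices modulo $n$. Suppose also that Assumption 3 holds and that $W$ is bounded. In a proper sub-interaction the ring is broken, and equilibrium utilities are determined recursively. By Theorem 2, all equilibria are Pareto optimal if and only if no two of them are strictly ranked. No monotonicity is needed, and every two-person interaction is a ring.

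For instance, let $n=2$, $X_i=\R$, and
\[
V_i(x_i,u_j)=2x_i\cos(\pi u_j/2)-x_i^2,\qquad W_i(u)=\cos^2(\pi u_j/2).
\]
Equilibrium utilities lie in $[0,1]^2$, where $W_i$ decreases in $u_j$. No two equilibria are ranked, and hence all are Pareto optimal.

The equilibrium utilities include $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. At the last of these,
\[
\det(I-J_x^N(u))=1-\pi^2/4<0,
\]
so the P-matrix condition fails even at an equilibrium. There is no induced game either. At $x=(2,2)$, the utilities $(t,t)$ are consistent if $t=4\cos(\pi t/2)-4$, and this equation has the root $0$ and a root in $(-4,-2)$. Since these two solutions are ranked, statement (a) of Theorem 2 does not imply Assumption 2.
\end{example}

\begin{example}[A hidden coordination failure]
Individuals 1 and 2 have no choice to make, individual 3 chooses $x_3\in[0,1]$, and
\[
V_1=\kappa(3u_2-1)-\kappa(u_3),\qquad V_2=\kappa(u_1),\qquad V_3=x_3\,\kappa(3u_1).
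\]
At an equilibrium,
\[
u_1=\kappa(3\kappa(u_1)-1)-\kappa(3u_1).
\]
The right-hand side is non-positive if $u_1>0$, and it is zero otherwise. The only equilibrium utilities are thus $u^*=0$. This rest point is not explosive for $N$, since $W_1(v)\le0$ for small $v\gg0$, and $W(v)=0$ for $v\ll0$. Yet $x_3=\frac14$ is consistent with the utilities $(\frac34,\frac34,\frac14)$.

It is not enough, then, to inspect the equilibria of the full interaction. The coordination failure that Theorem 2 predicts is in the group $\{1,2\}$. With $u_3=0$, this group has the equilibrium utilities $(0,0)$, $(\frac12,\frac12)$ and $(1,1)$, and the middle one is explosive.
\end{example}

\begin{example}[Downward errors and runaway]
Suppose that there are no choices, and that
\[
V_1=u_2,\qquad V_2=u_1-u_1^2(1-u_1)^2 .
\]
The only solutions of $V(v)\ge v$ are the equilibria $(0,0)$ and $(1,1)$. At neither does a small overestimate sustain itself, and yet the first is dominated. The test must cover underestimates too.

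Next, in the spirit of \citet{bergstrom}, let $V_i=x_i+2u_j$, with $x_i\in[-1,0]$ and $n=2$. Every sub-interaction has a unique equilibrium. That of the full interaction has utilities $(0,0)$, while $x=(-1,-1)$ gives $(1,1)$. With runaway, (d) does not imply (c) in Theorem 2.
\end{example}

\section{Dynasties with affective interaction}

The proof of Lemma 2 selects a smallest group, which need not exist in an infinite population. The conclusion of Theorem 2 can then fail, even if utilities are bounded and each depends continuously on finitely many others.

Generation $k=1,2,\dots$ consists of an elder, with utility $s_k$, and $k$ juniors, with utilities $y_{k1},\dots,y_{kk}$. The elder cares about the juniors. Junior $j$ cares about the next elder and chooses $x_{kj}\in[0,1]$. With $\mu$ the Lebesgue measure, the utility functions are given by
\[
s_k=\mu\Big([0,1]\cap\bigcup_{j=1}^k\big[y_{kj}-\tfrac1k,\,y_{kj}\big]\Big),\qquad y_{kj}=x_{kj}\,\kappa(s_{k+1}).
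\]

\begin{claim}
Every sub-interaction of this dynasty, finite or infinite, has at most one profile of equilibrium utilities. Nevertheless, the dynasty has an equilibrium that is strictly Pareto dominated.
\end{claim}

\begin{proof}
Zero utility for everybody is an equilibrium. The actions $x_{kj}=j/k$ are consistent with $y_{kj}=j/k$ and $s_k=1$, which is better for everybody.

Now take two equilibria of one sub-interaction, and let $\delta_k$ be the absolute difference between their values of $s_k$. If elder $k$ is an outsider, or if all her juniors are, then $\delta_k=0$. Otherwise, the juniors in the group all obtain $t=\kappa(s_{k+1})$, and
\[
s_k=\mu(E)+\mu\big([t-\tfrac1k,t]\cap([0,1]\setminus E)\big),
\]
where $E\subseteq[0,1]$ is fixed by the juniors outside the group. The last term takes values in $[0,1/k]$, and it is Lipschitz in $t$ with constant $1$. In all cases, therefore,
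\[
\delta_k\le\min\{\delta_{k+1},1/k\}.
\]
It follows that $\delta_k\le1/l$ for all $l\ge k$, so $\delta_k=0$. The utilities of the juniors then coincide as well.
\end{proof}

Here inefficiency arises with no coordination failure in any group. We leave open which restrictions on affection towards distant generations restore the equivalence in Theorem 2.

\end{document}
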